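# Belief Propagation as a Dykstra-Type Iteration: A Proof by Cancellation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Walsh and Regalia showed that belief propagation is an instance of a hybrid of Dykstra's algorithm and alternating Bregman projections. We give a short, self-contained proof. The two halves of their iteration reduce to a single recursion, which the belief propagation messages solve by one cancellation. The proof applies to the parallel schedule with uniform initial messages, on any finite factor graph with finite alphabets. The factors may have zeros, provided that their product is not identically zero; in that case the iteration is read in multiplicative form, which is shown to be its continuous extension.**

***Index Terms*—belief propagation; Dykstra's algorithm; information projections; normal graphs**

## I. Introduction

Belief propagation [1], [2] approximates the marginals of a factored distribution by passing messages on a graph. Dykstra's algorithm [3], [4] projects a point onto an intersection of convex sets by visiting the sets in turn, keeping a correction term for each. Both methods remove an earlier contribution before repeating a local computation.

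Several authors have studied this kind of structure geometrically. Richardson [5] described turbo decoding in terms of distributions with matching marginals, and Ikeda, Tanaka, and Amari [6] developed the information geometry of belief propagation. Alberge [7] related iterative demodulation to Dykstra's algorithm. Hazan and Shashua [8] obtained sum-product updates from a different, primal-dual extension of it. Walsh and Regalia [9, Theorem 1], following work of Walsh on expectation propagation [10], represented belief propagation exactly as a Dykstra-type iteration between two fixed sets. Lal [11] has recently quoted their theorem, for strictly positive factors, in a study of backpropagation.

The proof in [9] treats factor nodes and variable nodes separately in logarithmic coordinates. It derives difference equations for the two message sequences and matches them to the two correction sequences through two telescoping sums. Since it divides by messages and subtracts logarithms, zeros in the factors require further argument.

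The proof given here avoids this bookkeeping. One of the projections merely multiplies by a fixed indicator function. Once it is so written, the two halves of the iteration have the same form, and the correction terms can be eliminated. What remains is

$$u_{j+2}\propto u_j\,\frac{\Pi u_{j+1}}{\Pi u_j},$$

where $\Pi$ replaces a distribution by the product of its marginals. Substituting the messages and cancelling a common factor proves the theorem. The same cancellation is valid when the factors have zeros.

The ingredients have precedents. The replicated variables, the two sets, and the iteration are those of [9]. Using one rule for both kinds of node is Forney's normal graph viewpoint [12], which also motivates the sets in [9]. Identity (14) below is the familiar relation between posterior, prior, and extrinsic information, found in [5] and, separately for each kind of node, in [9]. Multiplicative corrections appear in [3], and updates by ratios of marginals appear in junction tree propagation [13] and in reparameterization [14]. Zeros in belief propagation are studied in [15]. Our contribution is the reduction of the hybrid iteration to the single recursion above, and the resulting proof.

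Section II computes the two projections, Section III states and proves the theorem, and Section IV concludes.

## II. Background

Let $\Omega$ be a finite product of finite alphabets, with points $\omega=(\omega_e)_e$. Functions on $\Omega$ are multiplied and divided pointwise, and $\propto$ denotes equality up to a positive constant. For a nonzero function $u\ge0$, let $[u]=u/\sum_\omega u(\omega)$, and let $\Pi u$ be the product of the one-coordinate marginals of $[u]$. Note that $\operatorname{supp}u\subseteq\operatorname{supp}\Pi u$.

### A. Bregman Divergence

Fix $\omega^0\in\Omega$, and regard the negative entropy $f(q)=\sum_\omega q(\omega)\log q(\omega)$ as a function of the probabilities $q(\omega)$, $\omega\neq\omega^0$. Its conjugate is $f^*(\theta)=\log\sum_\omega\exp\theta(\omega)$, where $\theta(\omega^0)=0$. For positive $q$,

$$\nabla f(q)=\log\frac{q}{q(\omega^0)},\qquad \nabla f^*(\theta)=[\exp\theta].\tag{1}$$

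The Bregman divergence of $f$ is the relative entropy $I(p\|q)=\sum p\log(p/q)$. It takes values in $[0,\infty]$ and vanishes exactly when $p=q$.

### B. Bregman Projections

The left projection $\overleftarrow{\pi}^{\mathcal C}_f(p)$ of a distribution $p$ minimizes $I(q\|p)$ over $q\in\mathcal C$. The right projection $\overrightarrow{\pi}^{\mathcal C}_f(p)$ minimizes $I(p\|q)$. We need two standard examples.

**Lemma 1:** Let $\hat{\mathcal P}$ be the set of product distributions, and let $\mathcal Q$ be the set of distributions supported in a set $\Delta\subseteq\Omega$ with indicator $\delta$. Then

$$\overrightarrow{\pi}^{\hat{\mathcal P}}_f(p)=\Pi p,\qquad\text{and}\qquad \overleftarrow{\pi}^{\mathcal Q}_f(p)=[\delta p]\quad\text{if } p(\Delta)>0.$$

Both minimizers are unique.

*Proof:* Write $p_e,q_e$ for marginals. Splitting the logarithm gives

$$\begin{aligned}
I(p\|q)&=I(p\|\Pi p)+\sum_e I(p_e\|q_e), && q\in\hat{\mathcal P},\\
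I(q\|p)&=-\log p(\Delta)+I(q\|[\delta p]), && q\in\mathcal Q.
\end{aligned}$$

In each line the first term on the right is finite and independent of $q$. The remainder is nonnegative and vanishes exactly at the stated distribution. ■

## III. Belief Propagation as a Hybrid Projections Algorithm

Let $\mathbf x=(x_1,\dots,x_M)$ have entries in finite alphabets; [9, Theorem 1] takes them to be bits. Consider a likelihood $\prod_{a=1}^K g_a(\mathbf x)$ whose factors are nonnegative and which is positive at some point $\mathbf x^*$. Belief propagation starts from uniform messages $m^{(-1)}_{x_i\to g_a}$ and computes, for $n\ge0$, the probability vectors

$$m^{(n)}_{g_a\to x_i}(y)\propto\sum_{\mathbf x:\,x_i=y}g_a(\mathbf x)\prod_{l\ne i}m^{(n-1)}_{x_l\to g_a}(x_l),\tag{2}$$

$$m^{(n)}_{x_i\to g_a}(y)\propto\prod_{b\ne a}m^{(n)}_{g_b\to x_i}(y).\tag{3}$$

By induction every message about $x_i$ is positive at $x_i^*$, so the normalizations are possible. The belief about $x_i$ at iteration $n$ is the normalization of $m^{(n)}_{g_a\to x_i}m^{(n)}_{x_i\to g_a}$, which does not depend on $a$.

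As in [9], messages are kept for all pairs $(a,i)$. If $g_a$ does not depend on $x_i$, then (2) is uniform, and the reverse message sums to one wherever it is used. Such pairs therefore have no effect on the other messages or on the beliefs.

Give each factor its own copy $\mathbf x^a$ of the variables. Let $\Omega$ be the set of all $\omega=(\mathbf x^1,\dots,\mathbf x^K)$, with coordinates $\omega_e=x_i^a$ for $e=(a,i)$, and put

$$G(\omega)=\prod_a g_a(\mathbf x^a),\qquad \Delta=\{\omega:\mathbf x^1=\dots=\mathbf x^K\}.$$

Take $\delta,\hat{\mathcal P},\mathcal Q$ as in Lemma 1. Collect the messages, in the order in which they are computed, into product distributions $\mu_{-1},\mu_0,\mu_1,\dots$ on $\Omega$:

$$\mu_{2n}(\omega)=\prod_{a,i}m^{(n)}_{g_a\to x_i}(x_i^a),\qquad \mu_{2n+1}(\omega)=\prod_{a,i}m^{(n)}_{x_i\to g_a}(x_i^a).\tag{4}$$

Thus $\mu_{-1}$ is uniform. The functions $G$, $\delta$, and $\mu_j$ are all positive at $\omega^*=(\mathbf x^*,\dots,\mathbf x^*)$.

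The iteration of Walsh and Regalia starts from $z_{-1}=[G]$ and $\sigma_{-1}=\tau_{-1}=0$, and for $n\ge0$ sets

$$k_n=\overrightarrow{\pi}^{\hat{\mathcal P}}_f\big(\nabla f^*(\nabla f(z_{n-1})+\sigma_{n-1})\big),\tag{5}$$

$$\sigma_n=\nabla f(z_{n-1})+\sigma_{n-1}-\nabla f(k_n),\tag{6}$$

$$r_n=\overleftarrow{\pi}^{\mathcal Q}_f\big(\nabla f^*(\nabla f(k_n)+\tau_{n-1})\big),\tag{7}$$

$$z_n=\overrightarrow{\pi}^{\hat{\mathcal P}}_f(r_n),\tag{8}$$

$$\tau_n=\nabla f(k_n)+\tau_{n-1}-\nabla f(z_n).\tag{9}$$

Put $s_n=\exp\sigma_n$ and $t_n=\exp\tau_n$, so that $s_{-1}=t_{-1}=1$. By (1), the same iteration reads

$$\begin{aligned}
k_n&=\overrightarrow{\pi}^{\hat{\mathcal P}}_f([z_{n-1}s_{n-1}]), & s_n&\propto z_{n-1}s_{n-1}/k_n,\\
r_n&=\overleftarrow{\pi}^{\mathcal Q}_f([k_nt_{n-1}]),\quad z_n=\overrightarrow{\pi}^{\hat{\mathcal P}}_f(r_n),\quad & t_n&\propto k_nt_{n-1}/z_n.
\end{aligned}\tag{10}$$

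When factors have zeros, (5)–(9) may contain the undefined expression $\infty-\infty$. We then take (10) as the meaning of the iteration, with any quotient by zero set to zero. Remark 1 shows that the resulting $k_n,r_n,z_n$ are forced by continuity.

**Theorem 1** (Walsh–Regalia)**:** Let the factors be nonnegative, with product not identically zero. Then every projection in the iteration exists uniquely, and the iteration performs belief propagation (2)–(3) from uniform initial messages: for all $n\ge0$,

$$k_n\propto\mu_{2n-1}\mu_{2n},\qquad r_n\propto\delta\mu_{2n},\qquad z_n\propto\mu_{2n}\mu_{2n+1}.\tag{11}$$

In particular, the marginal of $z_n$ at each copy of $x_i$ is the belief about $x_i$ at iteration $n$. On the support of $z_n$, which is all of $\Omega$ when the factors are positive, the corrections are

$$s_n\propto G/\mu_{2n},\qquad t_n\propto1/\mu_{2n+1}.\tag{12}$$

The proof writes each algorithm as a single rule and substitutes one into the other.

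*Proof:* Let $h_j=G$ for even $j$ and $h_j=\delta$ for odd $j$. Write $\mu_{j,e}$ for the factor of $\mu_j$ at coordinate $e$. Rules (2) and (3) both say that

$$\mu_{j,e}(y)\propto\sum_{\omega:\,\omega_e=y}h_j(\omega)\prod_{d\ne e}\mu_{j-1,d}(\omega_d),\qquad j\ge0.\tag{13}$$

Indeed, the sum factors over the copies $\mathbf x^a$ when $h_j=G$, and over the groups $(x_i^1,\dots,x_i^K)$ when $h_j=\delta$. The block containing $e$ gives (2) or (3), respectively. The other blocks give constants, which are positive because of the term at $\omega^*$. Multiplying the right side of (13) by $\mu_{j-1,e}(y)$ gives the $e$th marginal of $h_j\mu_{j-1}$. Hence

$$\Pi(h_j\mu_{j-1})\propto\mu_{j-1}\mu_j.\tag{14}$$

For the projection iteration, put $u_{2n}=z_{n-1}s_{n-1}$ and $u_{2n+1}=\delta k_nt_{n-1}$. As long as these functions are nonzero, Lemma 1 gives $k_n=\Pi u_{2n}$, $r_n=[u_{2n+1}]$, and $z_n=\Pi u_{2n+1}$. In (10), multiply the update of $s_n$ by $z_n$ and the update of $t_n$ by $\delta k_{n+1}$. Both become

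$$u_{j+2}\propto u_j\,\frac{\Pi u_{j+1}}{\Pi u_j}.\tag{15}$$

We claim that $u_j\propto h_j\mu_{j-1}$ for all $j\ge0$. This holds for $u_0=[G]$ and, by (14), for $u_1=\delta\,\Pi G$. If it holds for $j$ and $j+1$, then both functions are positive at $\omega^*$, and (14) and (15) give

$$u_{j+2}\propto h_j\mu_{j-1}\,\frac{\mu_j\mu_{j+1}}{\mu_{j-1}\mu_j}=h_j\mu_{j+1}=h_{j+2}\mu_{j+1}.\tag{16}$$

If zeros occur, the cancellation is still valid, because

$$\operatorname{supp}(h_j\mu_{j+1})\subseteq\operatorname{supp}(h_j\mu_{j-1})\subseteq\operatorname{supp}(\mu_{j-1}\mu_j).$$

The second inclusion follows from (14). The first follows from $\operatorname{supp}\mu_{j+1,e}\subseteq\operatorname{supp}\mu_{j-1,e}$ for all $e$. This is trivial for $j=0$, and it passes from $j$ to $j+1$ because shrinking the supports of the inputs to (13) cannot enlarge the support of the output. The claim follows, so all the projections exist uniquely, and (14) yields (11).

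Finally we read off (12) on $\operatorname{supp}z_n$. Dividing $z_ns_n=u_{2n+2}\propto G\mu_{2n+1}$ by $z_n$ gives the formula for $s_n$. By (10) and (11), $t_n\mu_{2n+1}\propto t_{n-1}\mu_{2n-1}$ there. The supports of $z_0,z_1,\dots$ decrease by the inclusions for the messages, and $t_{-1}\mu_{-1}$ is constant, so the formula for $t_n$ follows. ■

*Remark 1:* By (11), the iterates $k_n,r_n,z_n$ are obtained from the factor values by finitely many sums, products, and divisions by positive normalizing constants. They are therefore continuous on the set of factorizations allowed in the theorem. In particular, for each fixed $n$ they are the limits, as $\varepsilon\downarrow0$, of the iterates of (5)–(9) for the positive factors $g_a+\varepsilon$. Our reading of the iteration for hard constraints, such as parity checks, is thus its unique continuous extension.

*Remark 2:* Put $\tilde t_n=\delta t_n$. The second line of (10) becomes

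$$z_n=\Pi(k_n\tilde t_{n-1}),\qquad \tilde t_n\propto k_n\tilde t_{n-1}/z_n,\qquad \tilde t_{-1}=\delta,$$

which has the same form as the first line. Belief propagation is therefore also Dykstra's multiplicative recursion with both steps taken to be the right projection onto $\hat{\mathcal P}$. The left projection onto $\mathcal Q$ is absorbed into the initial value of one correction.

## IV. Conclusions

For finite alphabets, the Walsh–Regalia representation of parallel belief propagation follows from the marginalization identity (14) and the cancellation (16). The argument treats both kinds of node together, identifies all the projected iterates, and admits zeros in the factors whenever the likelihood is not identically zero. It establishes an identity between two iterations and makes no claim about their convergence.

## References

[1] J. Pearl, *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. San Mateo, CA: Morgan Kaufmann, 1988.

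[2] F. R. Kschischang, B. J. Frey, and H.-A. Loeliger, "Factor graphs and the sum-product algorithm," *IEEE Trans. Inf. Theory*, vol. 47, no. 2, pp. 498–519, 2001.

[3] R. L. Dykstra, "An iterative procedure for obtaining I-projections onto the intersection of convex sets," *Ann. Probab.*, vol. 13, no. 3, pp. 975–984, 1985.

[4] H. H. Bauschke and A. S. Lewis, "Dykstra's algorithm with Bregman projections: A convergence proof," *Optimization*, vol. 48, 2000.

[5] T. Richardson, "The geometry of turbo-decoding dynamics," *IEEE Trans. Inf. Theory*, vol. 46, no. 1, pp. 9–23, 2000.

[6] S. Ikeda, T. Tanaka, and S. Amari, "Stochastic reasoning, free energy, and information geometry," *Neural Computation*, vol. 16, pp. 1779–1810, 2004.

[7] F. Alberge, "Iterative decoding as Dykstra's algorithm with alternate I-projection and reverse I-projection," in *Proc. EUSIPCO*, 2008.

[8] T. Hazan and A. Shashua, "Norm-product belief propagation: Primal-dual message-passing for approximate inference," arXiv:0903.3127.

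[9] J. M. Walsh and P. A. Regalia, "Belief propagation, Dykstra's algorithm, and iterated information projections," *IEEE Trans. Inf. Theory*, vol. 56, no. 8, pp. 4114–4128, 2010.

[10] J. M. Walsh, "A completed information projection interpretation of expectation propagation," in *NIPS Workshop on Approximate Bayesian Inference in Continuous/Hybrid Systems*, 2007.

[11] M. K. Lal, "Backpropagation from KL projections: Differential and exact I-projection correspondences," arXiv:2512.24335, version of March 2026.

[12] G. D. Forney, Jr., "Codes on graphs: Normal realizations," *IEEE Trans. Inf. Theory*, vol. 47, no. 2, pp. 520–548, 2001.

[13] F. V. Jensen, S. L. Lauritzen, and K. G. Olesen, "Bayesian updating in causal probabilistic networks by local computations," *Computational Statistics Quarterly*, vol. 4, pp. 269–282, 1990.

[14] M. J. Wainwright, T. Jaakkola, and A. S. Willsky, "Tree-based reparameterization for approximate inference on loopy graphs," in *Advances in Neural Information Processing Systems 14*, 2001, pp. 1001–1008.

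[15] R. Dechter and R. Mateescu, "A simple insight into iterative belief propagation's success," in *Proc. UAI*, 2003; arXiv:1212.2463.
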